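# Positive definite linear complementarity problems on which every run of the LIFO, most-often-selected and minimal index criss-cross algorithms is superpolynomial

Claude

*Autonomous unpublished manuscript*

**Abstract.** The criss-cross algorithms of Csizmadia and Illés, with the last-in-first-out (LIFO) and most-often-selected-variable (MOSV) rules, leave their ties to the user. We ask whether the best use of this freedom always gives a short run, and show that it does not. For each of the two rules we construct linear complementarity problems of order $18n+45$ on which every run, started from the trivial basis with zero counters, makes at least $2^n$ pivots.

We also prove that, for infinitely many $N$, there are problems of order $N$ on which the minimal index rule, started from the trivial basis, makes at least $2^{N^{1/10}}$ pivots for every ordering of the complementary pairs.

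All these problems have nonsymmetric positive definite matrices and polynomial encoding size. For symmetric positive definite matrices of order $N$, each of the three rules has a run of at most $N$ pivots from the trivial basis.

**Keywords:** linear complementarity problem, criss-cross algorithm, index selection rule, tie-breaking, lower bound.

**Mathematics Subject Classification 2020:** 90C33, 90C49, 68Q25.

## 1 Introduction

Given $M\in\mathbb R^{N\times N}$ and $\mathbf q\in\mathbb R^N$, the *linear complementarity problem* (LCP) $(M,\mathbf q)$ asks for vectors with

$$\mathbf v=\mathbf q+M\mathbf u,\qquad \mathbf u^T\mathbf v=0,\qquad \mathbf u,\mathbf v\ge\mathbf 0. \tag{1}$$

We call $M$ *positive definite* if $\mathbf x^TM\mathbf x>0$ for all $\mathbf x\ne\mathbf 0$; symmetry is not required. Such matrices are sufficient, and (1) then has a unique solution.

The criss-cross algorithm is usually made finite by the minimal index rule. For positive definite matrices this gives Murty's method [16]. Zhang [20] introduced LIFO and MOSV variants for linear programming. They were extended to convex quadratic programming by Akkeleş, Balogh and Illés [1], and to sufficient LCPs by Csizmadia and Illés [5]; see also [6]. The advantage stressed in [5] is freedom: any infeasible variable with the largest counter may be chosen. The minimal index rule appears there as the case of fixed counters, and its freedom is the choice of the ordering.

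A nondegenerate problem with a P-matrix can always be solved by at most $N$ pivots on infeasible variables [19]; see [11] for sufficient matrices. This suggests the following question.

> If all the free choices are made optimally, with full knowledge of the problem and its solution, do these algorithms stop after polynomially many pivots?

The known examples do not settle this. Those of Murty [17], Fathi [8] and Roos [18], and the recent one of Chen and Xia [4], are proved exponential for one prescribed ordering. On Murty's example a random ordering takes a linear expected number of pivots [12]. On the examples of Morris [15], every ordering takes $O(N^2)$ pivots [9].

For the simplex method, Friedmann, Hansen and Zwick [10] proved a superpolynomial bound for Bland's rule with a random ordering. Disser, Loho, Maat and Mosis [7] treat whole classes of rules, with the ordering given as part of the instance. Closest in spirit to our work are the results of Black [2] and of Black and Xue [3], where every choice in the shadow simplex method gives a long path. To our knowledge, no superpolynomial bound valid for all choices was known for any of the three criss-cross rules, even for P-matrices.

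Our first result (Theorem 3.4) is an exponential lower bound for every run of the LIFO and MOSV rules. Our second (Theorem 4.4) is a bound of $2^{N^{1/10}}$ for every ordering in the minimal index rule. Both hold for positive definite matrices. They cover every way of making the choices, whether numerical, randomized or computed in advance. In the symmetric positive definite case the answer is positive (Proposition 2.1).

Both lower bounds use three copies of one system, coupled in a cycle so that an unfinished copy forces work on the next. Whichever indices the algorithm leaves to the end, they keep another copy working until it has completed a long computation.

We use the following notation.

| Symbol | Meaning |
|---|---|
| $\mathbf 1$, $I$ | all-one vector, identity matrix |
| $S$ | complementary basis: the set of $i$ for which $u_i$ is basic |
| $\mathbf x=\mathbf u-\mathbf v$ | the *signals* of the basic solution |
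| $s(i)$ | counter of the pair $(u_i,v_i)$ |
| $\mathbb Z_3$ | the indices $0,1,2$, taken cyclically |

## 2 Positive definite problems

### 2.1 The algorithm

Index $i$ is *on* if $i\in S$, and *off* otherwise. It is *positive* or *negative* according to the sign of $x_i$. It is *infeasible* if its basic variable is negative, that is, if it is on and negative, or off and positive. A problem is *nondegenerate* if no signal vanishes at any basis.

A set of indices is *feasible* if all its members are. It is *full* if all its members are on, *idle* if all are off, and *occupied* if it is not idle.

For positive definite $M$, the algorithm of [5] makes only diagonal pivots. It then takes the following form.

> $S:=\emptyset$, $\mathbf s:=\mathbf 0$, $r:=0$.
> **While** some index is infeasible **do**
>   choose any infeasible $i$ with $s(i)$ maximal;
>   switch $i$ (from on to off, or conversely), and put $r:=r+1$;
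>   put $s(i):=r$ (LIFO), or $s(i):=s(i)+1$ (MOSV).

The minimal index rule instead chooses the first infeasible index in a fixed ordering. All three rules are finite [5, 16]. A *run* is any execution, and a *moment* is a state of the run between pivots.

The key step in the next proof is Leamer's sign theorem for least squares [14].

**Proposition 2.1.** *Let $M$ be symmetric positive definite, and let $S^*$ be the support of $\mathbf u$ in the solution of (1). Each of the three rules has a run of exactly $|S^*|$ pivots from $S=\emptyset$, for suitable ties or a suitable ordering.*

*Proof.* Let $S\ne\emptyset$ be a basis with $\mathbf u_S>\mathbf 0$, and put $A=M_{SS}^{-1}$. Choose $k\in S$ minimizing $u_k/\sqrt{A_{kk}}$. At the basis $S\setminus\{k\}$ we have $v'_k=-u_k/A_{kk}<0$. For $j\in S\setminus\{k\}$ we have $u'_j=u_j-A_{jk}u_k/A_{kk}>0$, because $|A_{jk}|<\sqrt{A_{jj}A_{kk}}$.

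Delete all indices of $S^*$ in this way, and then switch them on in the reverse order. Each is infeasible when its turn comes, and all earlier ones are then feasible. This is a run of LIFO and of MOSV. It is also the minimal index run for any ordering that begins with this sequence. □

Our constructions will have $\mathbf q>\mathbf 0$. We start their runs from the **full** basis, so they end at $S=\emptyset$. Exchanging $\mathbf u$ and $\mathbf v$ gives the positive definite problem $(M^{-1},-M^{-1}\mathbf q)$, with the same runs and the usual start.

Such a problem can always be solved in $N$ pivots. Indeed, at any $S\ne\emptyset$ we have $\mathbf q^T\mathbf u=-\mathbf u^TM\mathbf u<0$, so some on index is infeasible.

### 2.2 Small matrices and the triangle

For $M=I+B$, the signals are determined by the *signal equations*

$$\mathbf x=-\mathbf q-B\mathbf u,\qquad u_j=\begin{cases}x_j&\text{if } j\text{ is on},\\ 0&\text{otherwise.}\end{cases}$$

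Call $B$ *small* if its absolute row and column sums are at most $1/3$. Then $I+B$ is positive definite and $\|\mathbf x\|_\infty\le\frac32\|\mathbf q\|_\infty$. Consequently, if $\mathbf q=\tau\mathbf 1$ with $\tau\ne0$, every index has the sign of $-\tau$ at every basis.

Call the problem *triangular* if $B$ is strictly triangular after reordering the indices. For a positive diagonal matrix $\Gamma$, replacing $(B,\mathbf q)$ by $(\Gamma B\Gamma^{-1},\Gamma\mathbf q)$ changes no sign. In a triangular problem this *rescaling* can make $B$ arbitrarily small.

The *triangle* is the matrix $C$ with $(C\mathbf u)_c=u_c+\frac32u_{c-1}$ for $c\in\mathbb Z_3$. It is the $3\times3$ matrix of Morris [15] with $3/2$ in place of $2$. Its symmetric part is $\frac14I+\frac34\mathbf 1\mathbf 1^T$, so it is positive definite. The basic solutions of $(C,\mathbf 1)$ are as follows.

| $S$ | $(x_c,x_{c+1},x_{c+2})$ | *shares* $\mathbf u/\mathbf 1^T\mathbf u$ |
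|---|---|---|
| $\emptyset$ | $(-1,-1,-1)$ | |
| $\{c\}$ | $(-1,\frac12,-1)$ | $(1,0,0)$ |
| $\{c,c+1\}$ | $(-1,\frac12,-\frac74)$ | $(2,-1,0)$ |
| $\mathbb Z_3$ | $(-\frac25,-\frac25,-\frac25)$ | $(\frac13,\frac13,\frac13)$ |

Among three indices or index sets $Q_c$ ($c\in\mathbb Z_3$), call $Q_c$ *driven* if $Q_{c-1}$ is occupied and $Q_{c+1}$ is idle. In $(C,\mathbf 1)$ an index is positive exactly when it is driven. If some $Q_c$ is idle, then some idle one is not driven. If some $Q_c$ is occupied, then some occupied one is not driven.

### 2.3 Substitution

Let $(P,\mathbf p)$ be a nondegenerate positive definite problem with $\mathbf p>\mathbf 0$, called the *outer problem*. Replace each of its indices $b$ by a *block* with two parts:

- a nonempty *core* $H_b$, with a matrix $C_b$ that is an identity matrix or the triangle;
- a possibly empty *load* $Z_b$, with a small matrix $B_b$ and an affine map $\mathbf f_b$.

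Let $y_b$ be the sum of the $u_j$ over the block, and put $\boldsymbol\omega=\mathbf p+P\mathbf y$. The new problem is

$$\begin{aligned}\mathbf v_{H_b}&=\omega_b\mathbf 1+\varepsilon^4C_b\mathbf u_{H_b},\\ \mathbf v_{Z_b}&=\omega_b\mathbf 1+\varepsilon(I+B_b)\mathbf u_{Z_b}+\varepsilon^3\mathbf f_b(\mathbf y,\mathbf u_{H_b}).\end{aligned}\tag{2}$$

At any basis of (2), the occupied blocks form a basis $O$ of the outer problem. The *sign of block $b$* is the sign of the outer index $b$ at $O$.

**Lemma 2.2.** *For sufficiently small $\varepsilon>0$, problem (2) is positive definite and has a positive constant vector. At every basis the following hold, with limits taken as $\varepsilon\to0$.*

*(a) $\mathbf y$ tends to the vector $\mathbf u$ of the outer problem at $O$.*

*(b) If $H_b$ is idle, all indices of the block have the sign of the block.*

*(c) A core index has the sign of its block, except that a driven index of a triangle core has the opposite sign. On an occupied triangle core, $\mathbf u_{H_b}/y_b$ tends to the shares.*

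*(d) If $H_b$ is occupied, $(\varepsilon^{-2}\mathbf u_{Z_b},\varepsilon^{-3}\mathbf v_{Z_b})$ tends to the corresponding basic solution of $(I+B_b,\lim\mathbf f_b)$.*

*For rational data, all this holds with errors below $2^{-h}$ for some $\varepsilon$ whose encoding size is polynomial in $h$ and the size of the data.*

*Proof.* Let $\mathbf u_H$ and $\mathbf u_Z$ collect all core and all load variables. For some $c,c'>0$, the quadratic form of (2) is at least

$$c\left(\|\mathbf y\|^2+\varepsilon^4\|\mathbf u_H\|^2+\varepsilon\|\mathbf u_Z\|^2\right)-c'\varepsilon^3\|\mathbf u_Z\|\left(\|\mathbf y\|+\|\mathbf u_H\|\right).$$

The second term is $O(\sqrt\varepsilon)$ times the first, so the form is positive definite. The constant vector tends to $p_b\mathbf 1$ on block $b$.

Fix a basis. If $H_b$ is occupied, write $\omega_b=\varepsilon^4\tau_b$ and $\mathbf u_{Z_b}=\varepsilon^2\mathbf z_b$. Then

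$$\varepsilon^{-4}\mathbf v_{H_b}=\tau_b\mathbf 1+C_b\mathbf u_{H_b},\qquad \varepsilon^{-3}\mathbf v_{Z_b}=\varepsilon\tau_b\mathbf 1+(I+B_b)\mathbf z_b+\mathbf f_b,$$

and $y_b=\mathbf 1^T\mathbf u_{H_b}+\varepsilon^2\mathbf 1^T\mathbf z_b$. If only the load is occupied, write $\omega_b=\varepsilon\tau_b$. Then

$$\varepsilon^{-1}\mathbf v_{H_b}=\tau_b\mathbf 1,\qquad \varepsilon^{-1}\mathbf v_{Z_b}=\tau_b\mathbf 1+(I+B_b)\mathbf u_{Z_b}+\varepsilon^2\mathbf f_b,$$

and $y_b=\mathbf 1^T\mathbf u_{Z_b}$.

In these unknowns, the basic solution is given by a square linear system whose coefficients are polynomial in $\varepsilon$. At $\varepsilon=0$ the system is uniquely solvable, in three steps.

1. The equations $\boldsymbol\omega_O=\mathbf 0$ and $y_b=0$ ($b\notin O$) give the outer basic solution.
2. For $b\in O$, let $A$ be the principal submatrix of $C_b$, or of $I+B_b$ if the core is idle, on the indices that are on. Then $\tau_b=-y_b/\mathbf 1^TA^{-1}\mathbf 1$, where the denominator is positive. The variables of these indices form the vector $-\tau_bA^{-1}\mathbf 1$.
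3. The remaining equations determine each $\mathbf z_b$.

The solutions therefore converge to this one. Since $\tau_b$ and $y_b$ have opposite signs, (a)–(d) follow from Section 2.2 for occupied blocks. In an idle block, every $v_j$ tends to the nonzero outer value $\omega_b$.

By Cramer's rule, each quantity is a quotient of polynomials in $\varepsilon$ of polynomial degree and coefficient size, and the denominator does not vanish at $0$. The constants $c,c'$ may also be taken of polynomial size. This gives the last assertion. □

Part (a), applied to the block sums, and part (b) have three consequences that we use without further mention.

- An occupied negative block contains an infeasible on index.
- An idle negative block is feasible, so it stays idle while it is negative.
- An occupied positive block does not become idle in the next pivot.

Each construction below applies Lemma 2.2 twice, starting from $(C,\mathbf 1)$, with parameters $\varepsilon_1$ and then $\varepsilon_2$. The three blocks of the first substitution, with everything later substituted into them, are the *groups*. The three consequences hold for groups too, and a group is positive exactly when it is driven.

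The blocks that replace the core indices of the groups are the *cells*. The core indices of a cell are its *hubs*. Every limit signal whose sign we use is nonzero. Parameters of polynomial encoding size therefore make all these signs exact.

## 3 The LIFO and MOSV rules

### 3.1 The construction

Fix $n\ge1$. Every group has a triangle of three cells, and every cell has a triangle of three hubs. Within a group, let $Y$ be the sum of all its $u_j$, and let $y_i$ be the sum over cell $i\in\mathbb Z_3$. Put

$$\gamma=\tfrac12-Y,\qquad \varphi_i=12y_{i+1}-1-20\gamma .$$

With cell $i$ we associate two sets of load indices. We specify them by signal equations, writing $z$ for their $u$-variables in the limit problem of Lemma 2.2(d).

The *clock* $D_i$ has $n+1$ indices, each with signal $\varphi_i$. Put $t=\sum_{d\in D_i}z_d$.

The *chain* $X_i$, a variant of Murty's example [17], has indices $0,\dots,n$. With $\Lambda=500n$, its signals are

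$$\begin{aligned}x_0&=t-n-\tfrac12+\Lambda\gamma,\\ x_j&=t-j+\tfrac12-(2n+1)\sum_{l>j}z_l+\Lambda^{n+1-j}(z_0+\gamma)\qquad(1\le j\le n).\end{aligned}\tag{3}$$

The problems for the two rules differ only in where the clocks are attached.

- **LIFO.** The first substitution has no loads. In the second, cell $i$ has load $D_i\cup X_i$.
- **MOSV.** In the first substitution, each group has load $D_0\cup D_1\cup D_2$. In the second, cell $i$ has load $X_i$. Each clock index $d$ becomes a one-element core without load, and $z_d$ means $\varepsilon_1^{-2}y_d$.

These loads are triangular, and we rescale them to be small. The order is $9(3+2(n+1))=18n+45$.

Suppose that some cell of the group is occupied. The table gives the following limit values.

- In a negative group, $Y\in\{-1,-\frac25\}$. Hence $\gamma\ge\frac9{10}$ and $-55\le\varphi_i<0$.
- In a positive group, $\gamma=0$. Here $\varphi_i$ equals $-1,5,11,-7,1$ when the share of cell $i+1$ is $0,1,2,-1,\frac13$, respectively.

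In particular $\varphi_i\ne0$. So the first substitution gives a nondegenerate problem, as the second requires.

**Lemma 3.1.** *Consider cell $i$ of a group.*

*(a) Let the group be negative. The indices of $D_i$ are negative, except in the LIFO problem when cell $i$ is positive and its hubs are all off. If a hub of cell $i$ is on, all indices of $X_i$ are positive.*

*(b) Let the group be positive, with not all cells occupied. If an index of $D_i$ is positive, then cell $i$ is positive and its hubs are all off.*

*(c) Let the group be positive, let a hub of cell $i$ be on, and let exactly $k$ indices of $D_i$ be on. If all cells are occupied, the indices of $D_i$ are positive. If all cells are occupied or $k=0$, the chain has the following signs.*

- *If $k=n+1$ and index $0$ is on, all its indices are positive.*
- *If $k\le n$, index $0$ is negative. Suppose it is off. An index $j>k$ is negative if all $l>j$ are off. If all $l>k$ are off, an index $1\le j\le k$ is positive when an even number of $j+1,\dots,k$ are on, and negative otherwise.*

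*Proof.* The statements on clocks in (a) and (c) follow from the values of $\varphi_i$ and Lemma 2.2.

For (b), first suppose that the core of the block in which $D_i$ is a load is idle. The claim then follows from Lemma 2.2(b). Otherwise $\varphi_i>0$, so the set of occupied cells is $\{i+1\}$ or $\{i+1,i+2\}$. Then cell $i$ is idle and not driven, hence positive.

We turn to the chain, noting that $|t|\le110n$. In (a), and in (c) with $k=n+1$, we have $x_0>0$ and $w:=z_0+\gamma\ge\frac12$. Downward induction on $j$ gives

$$|x_j-\Lambda^{n+1-j}w|\le111n+3n\sum_{l>j}\tfrac32\Lambda^{n+1-l}w\le231n\Lambda^{n-j}w<\tfrac12\Lambda^{n+1-j}w .$$

So all $x_j$ are positive.

In the rest of (c) we have $t=k\le n$ and $\gamma=0$, so $x_0<0$. Let index $0$ be off. If no $l>j$ is on, then $x_j=k-j+\frac12$. Otherwise let $l$ be the smallest on index above $j$. Then (3) gives $x_j=(l-j)-2nx_l$. By induction $|x_l|\ge\frac12$, so $|x_j|\ge1$ and $x_j$ has the sign opposite to $x_l$. □

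### 3.2 Auxiliary lemmas

Fix a run of either rule on its problem. Call an index *fresh* if it has not yet been pivoted. Fresh indices are on and have counter $0$. A fresh index can therefore be pivoted only when all non-fresh indices are feasible.

**Lemma 3.2.** *Let $Q_0,Q_1,Q_2$ be the groups, the cells of one group, or the hubs of one cell. Let $T$ be the first moment when all three are idle. Assume that, before $T$, each $Q_c$ is positive exactly when it is driven.*

*(a) At some moment before $T$, some $Q_c$ is positive and feasible and has no fresh index.*

*(b) Assume also that whenever $Q_c$ is driven before $T$, switching on all its indices gives a basis at which they are all positive. Then there are $c$ and moments $T_1\le T_2<T$ such that $Q_c$ is negative before $T_1$, idle at $T_1$, driven from $T_1$ to $T_2$, and feasible at $T_2$.*

*Proof.* (a) Consider the moment just before the last fresh index of the three sets is pivoted, and let this index lie in $Q_{c-1}$. The other two sets are feasible. Since $Q_{c-1}$ is occupied, $Q_{c+1}$ is not driven. It is thus negative and feasible, hence idle. So $Q_c$ is driven.

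(b) Let $Q_c$ be the first of the sets to lose its last fresh index. Until the next pivot on a fresh index of the three sets, $Q_{c+1}$ is occupied, so $Q_c$ is negative. Just before that pivot $Q_c$ is feasible, hence idle. It stays negative and idle until the first moment $T_1$ at which $Q_{c+1}$ is idle. During this period $Q_{c-1}$ is driven.

We claim that no fresh index of $Q_{c-1}$ is pivoted in this period. Suppose that one is, at a basis $S$. Let $(\mathbf u',\mathbf v')$ be the basic solution at $S'=S\cup Q_{c-1}$. The indices of $S'\setminus S$ are not fresh, so they are feasible at $S$. Hence

$$(\mathbf u-\mathbf u')^TM(\mathbf u-\mathbf u')=-\sum_{j\in S'\setminus S}u'_jv_j\le0 .$$

Thus $\mathbf u=\mathbf u'$. The fresh indices of $Q_{c-1}$ are then feasible at $S$, a contradiction.

So $Q_{c-1}$ has a fresh index at $T_1$. Let $T_2$ be the moment just before its last fresh index is pivoted. From $T_1$ to $T_2$ the set $Q_{c-1}$ is occupied, so $Q_{c+1}$ stays idle and $Q_c$ is driven. At $T_2$ the set $Q_c$ is feasible, because it has no fresh index. □

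By Lemmas 2.2(c) and 3.1(c), all indices of a full driven group are positive. So Lemma 3.2(b) applies to the groups. For the rest of this section, fix the group and the moments $T_1,T_2$ that it provides.

**Lemma 3.3.** *This group has a cell $i$ such that, at $T_1$, every hub of the cell and every index of $X_i$ has a larger counter than every index of $D_i$. For MOSV, moreover, all indices of $X_i$ then have counter $3$, and some hub of the cell has counter at least $5$.*

*Proof.* The group is negative before $T_1$ and idle at $T_1$. So Lemma 3.2(a) applies to its cells.

*LIFO.* At some moment before $T_1$, some cell $i$ is positive and feasible. All its hubs are then on, since otherwise some off hub would be positive. By Lemma 3.1(a), $X_i$ is full and $D_i$ is idle.

Suppose there is a subsequent pivot in $D_i$ before $T_1$, and take the first. By Lemma 3.1(a), cell $i$ is then positive with all hubs off. These hubs are infeasible and have moved more recently than any index of $D_i$, contradicting the rule. So $D_i$ does not move again before $T_1$. All hubs and all indices of $X_i$ do, since they are off at $T_1$.

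*MOSV.* The clock indices are negative before $T_1$, so each has counter $1$ at $T_1$. By Lemma 3.1(a), Lemma 3.2(b) applies to the cells. Let it give cell $i$ and moments $T_1'\le T_2'$. We follow this cell through four periods.

1. Before $T_1'$ the cell is negative. The chain stays full while a hub is on. Once all hubs are off they stay off, and the chain indices are negative. So each chain index has counter $1$ at $T_1'$. By Lemma 3.2(a) for the hubs, some hub has been on without being fresh. Its counter at $T_1'$ is at least $3$.

2. From $T_1'$ to $T_2'$ the cell is positive. So are all chain indices, whether or not a hub is on. At $T_2'$ the cell is feasible, hence full. The chain counters are now $2$. Every hub counter is at least $2$, and one is at least $4$. The cell stays driven and full until the first moment $T_3'$ at which cell $i-1$ is idle. It is then the only occupied cell.

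3. From $T_3'$ until cell $i$ is idle, cell $i-1$ stays idle and cell $i$ is negative. As in period 1, every chain index moves exactly once. The chain counters become $3$. Every hub counter becomes at least $3$, and one becomes at least $5$.

4. It remains to show that the chain does not move again before $T_1$. Consider only indices of the three cells. From $T_3'$ on, none is fresh. Those that are on have even counters of at least $2$, and those that are off have odd counters. While some cell is occupied, some occupied cell is negative, so some on index is infeasible. An index can thus be switched on only if its counter exceeds that of some on index. In particular, every index switched on after $T_3'$ gets a counter of at least $4$. After period 3 all on indices are of this kind, so no index with counter $3$ is switched on. Once all cells are idle, they remain so until $T_1$. □

### 3.3 Every run is exponential

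**Theorem 3.4.** *For each $n\ge1$, and for each of the LIFO and MOSV rules, there is a positive definite LCP of order $18n+45$ and encoding size polynomial in $n$ on which every run from $\mathbf u=\mathbf 0$ with zero counters makes at least $2^n$ pivots.*

*Proof.* By Section 2.1 it suffices to consider the run fixed above. Take the cell $i$ of Lemma 3.3. We count pivots between $T_1$ and $T_2$, while the group is positive.

At $T_2$ the group is feasible. All its cells are therefore occupied and all their hubs are on, and $D_i$ is full by Lemma 3.1(c). So every index of $D_i$ is pivoted between $T_1$ and $T_2$. At its first such pivot, the hubs of cell $i$ and the chain $X_i$ are feasible, by Lemma 3.3.

Consider the first pivot in $D_i$. By Lemma 3.1(b), all three cells are then occupied. They are therefore positive, and they stay occupied until $T_2$. The hubs of cell $i$ are all on and stay on. The clock indices remain positive, so each moves exactly once. Just before the first one moves, the chain is feasible with $k=0$, hence idle by Lemma 3.1(c).

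For MOSV, the chain has not moved between $T_1$ and this pivot. Indeed, while chain and clock are idle, a chain index can be positive only if the cell is positive with all hubs off. The hub with counter at least $5$ is then infeasible and takes precedence. So the chain counters are still equal.

For $1\le k\le n$, let *round $k$* be the period between the $k$-th and $(k+1)$-th clock pivots. By Lemma 3.1(c) and induction on $k$, round $k$ has the following properties.

- The indices $0,k+1,\dots,n$ stay off.
- At the start, $k$ is the only infeasible chain index.
- A pivot on $j$ reverses the feasibility of exactly the chain indices $1,\dots,j$.
- At the end, the chain is feasible.

We claim that every chain pivot in these rounds is on the smallest infeasible chain index. Assume this has held so far, and let $j<l$ both be infeasible in round $k$. Then $l<k$, because $k$ is infeasible only at the start of the round.

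The first pivot on $j$ in the rounds, made in round $j$, preceded the first pivot on $l$, made in round $l$. Each pivot on $l$ made $j$ infeasible. No larger index was then pivoted before $j$, so $j$ was pivoted before $l$ became infeasible again. Hence, during the rounds, $j$ has moved both more recently and more often than $l$. Under either rule $s(j)>s(l)$, which proves the claim.

Let $V$ be the sum of $2^{j-1}$ over the infeasible chain indices $j$. Each chain pivot lowers $V$ by exactly $1$. So round $k$ contains $2^{k-1}$ chain pivots. Together with the clock pivots, this gives more than $2^n-1$ pivots. □

## 4 The minimal index rule

We first find a short list of problems such that every ordering is bad for one of them. We then build a single problem that forces the algorithm to solve the whole list on one set of indices.

### 4.1 A list that defeats every ordering

The use of many parallel indices to control a random ordering follows Friedmann, Hansen and Zwick [10].

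**Lemma 4.1.** *For every $L\ge2$ there are a set $W$ of $n=O(L^3\log L)$ indices and $R=\lceil n\log_2n\rceil$ nondegenerate triangular problems on $W$, of polynomial encoding size, with the following property. For every ordering of $W$, the minimal index run from $S=\emptyset$ makes at least $2^L-1$ pivots on one of them.*

*Proof.* Put $w=2L+1$, and let $r$ be the least multiple of $2w$ with $r\ge2w^2\ln(12Lw)$. Let $W$ consist of layers $\ell=1,\dots,L$, each made of three sets $E_\ell,F_\ell,G_\ell$ of size $r$. Put

$$\alpha_\ell=(2\ell-\tfrac12)\frac rw,\qquad\alpha'_\ell=(2\ell+\tfrac12)\frac rw.$$

The indices of $E_\ell$, $F_\ell$, $G_\ell$ have signals $\xi_\ell$, $\eta_\ell$, $\zeta_\ell$, respectively, where $\xi_L=1$ and

$$\eta_\ell=2\sum_{j\in E_\ell}u_j-(2\alpha_\ell-1)\xi_\ell,\qquad \zeta_\ell=2\sum_{j\in F_\ell}u_j-(2\alpha'_\ell-1)\eta_\ell,\qquad \xi_{\ell-1}=\sum_{j\in G_\ell}u_j .$$

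This problem is triangular. At a basis $S$,

$$\eta_\ell=(2|E_\ell\cap S|-2\alpha_\ell+1)\xi_\ell,\quad \zeta_\ell=(2|F_\ell\cap S|-2\alpha'_\ell+1)\eta_\ell,\quad \xi_{\ell-1}=|G_\ell\cap S|\,\zeta_\ell .$$

Number the indices so that each signal depends only on earlier indices, and subtract $\delta^{n+1-j}$ from the constant in the $j$-th signal equation. This changes $x_j$ by $-\delta^{n+1-j}(1+O(\delta))$. For a small $\delta>0$ of polynomial encoding size, zero signals become negative and all other signs are preserved. We use this nondegenerate problem, but keep writing $\xi,\eta,\zeta$ for the unperturbed values.

Given an ordering, let $\Pi_j$ consist of its first $jn/w$ indices, for $1\le j\le w$. Call the ordering *balanced* if, for each of the $3L$ sets and each $j$, the size of its intersection with $\Pi_j$ differs from $jr/w$ by less than $r/(2w)$.

By Hoeffding's inequality for sampling without replacement [13], a random ordering violates any one of these conditions with probability at most $2e^{-r/(2w^2)}$. It is therefore balanced with probability at least $1/2$. Take $R$ independent random relabellings of the problem. Since $n!\,2^{-R}<1$, they can be chosen so that every ordering is balanced for one of them.

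It remains to prove the following claim for a balanced ordering, and to apply it with $\ell=L$.

*Suppose that layers $1,\dots,\ell$ are idle at some moment, and that $\xi_\ell>0$ from then until a moment at which $\Pi_{2\ell+1}$ is feasible. Then at least $2^\ell-1$ pivots are made in between.*

The case $\ell=0$ is trivial. For $\ell\ge1$, let $e$ be the $\alpha_\ell$-th index of $E_\ell$ in the ordering, and let $e'$ be the $\alpha'_\ell$-th index of $F_\ell$. By balance,

$$e\in\Pi_{2\ell}\setminus\Pi_{2\ell-1},\qquad e'\in\Pi_{2\ell+1}\setminus\Pi_{2\ell},\qquad G_\ell\cap\Pi_1\ne\emptyset .$$

The indices of $E_\ell$ are switched on in order. The set $F_\ell$ stays idle until the pivot on $e$, and is then switched on in order. Both $e$ and $e'$ are pivoted within the period. The signal $\zeta_\ell$ is negative between these two pivots, and positive before and after them.

Before the pivot on $e$, some index of $G_\ell$ is switched on. Until the first such switch $\xi_{\ell-1}=0$, so the lower layers are still idle. From then until the pivot on $e$ we have $\xi_{\ell-1}>0$, and just before that pivot $\Pi_{2\ell-1}$ is feasible. Induction gives $2^{\ell-1}-1$ pivots.

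Until the pivot on $e'$, one of $e,e'$ is infeasible, so no index after $e'$ moves. Just before that pivot, all on indices of layers $1,\dots,\ell$ are thus feasible. Since $\zeta_\ell<0$, the set $G_\ell$ is idle. So $\xi_{\ell-1}=0$, and the lower layers are idle again.

After the pivot on $e'$, the set $G_\ell$ becomes occupied again, and $\xi_{\ell-1}>0$ from then to the end of the period. Induction gives another $2^{\ell-1}-1$ pivots. Counting the pivot on $e$ proves the claim. □

### 4.2 Selecting a problem by one parameter

Write $(I+B_\mu,\mathbf q_\mu)$, $1\le\mu\le R$, for the problems of Lemma 4.1. Add to $W$ the *relays* $(\nu,j)$, where $0\le\nu\le R$ and $j\in W\cup\{*\}$.

**Lemma 4.2.** *Let $0>\theta_1>\dots>\theta_{2R+2}>-1$ be rational. There are a small matrix $B$ and an affine map $\mathbf f(t)$ on the enlarged index set, of polynomial encoding size, with the following properties. Let $1\le k\le2R+1$ and $\mu=\lfloor k/2\rfloor$, and consider any basis of $(I+B,\mathbf f(\theta_k))$.*

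*(a) Relay $(\nu,j)$ is positive if $\nu\ge\mu$, and negative otherwise.*

*(b) Suppose that the relays are feasible. If $k=1$, all indices of $W$ are positive. If $k\ge3$ is odd, all are negative. If $k$ is even, they have the signs that they have in $(I+B_\mu,\mathbf q_\mu)$.*

*Proof.* Put

$$\beta_\nu=\tfrac12(\theta_{2\nu+1}+\theta_{2\nu+2}),\qquad \Delta=\min_{k,\nu}|\theta_k-\beta_\nu|,\qquad \delta=\frac1{10(n+R+1)} .$$

Rescale each problem so that the absolute row and column sums of $B_\mu$ are at most $\delta^2\Delta$. Let $\mathbf g_\mu(t)$ be affine, with value $\mathbf 1$ at $\theta_{2\mu+1}$ and value $\mathbf q_\mu$ at $\theta_{2\mu}$. Put $\Phi_\mu=-\mathbf g_\mu(t)-B_\mu\mathbf u_W$ for $1\le\mu\le R$, and put $\Phi_0=\mathbf 1$ and $\Phi_{R+1}=\mathbf 0$. For a large $K$, define the signal equations

$$\begin{aligned}x_{\nu,*}&=K(t-\beta_\nu),\\ x_{\nu,j}&=K(t-\beta_\nu)+\delta^{-1}(\Phi_\nu-\Phi_{\nu+1})_j,\\ x_j&=\delta\sum_\nu(u_{\nu,j}-u_{\nu,*})\qquad(j\in W).\end{aligned}$$

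Their matrix $B$ is small and does not depend on $K$. At $t=\theta_k$ we therefore have $\|\mathbf u\|_\infty\le2K$ for large $K$. The second term of $x_{\nu,j}$ is then bounded in absolute value by $4\delta\Delta K$ plus a constant independent of $K$. For a suitable $K$ of polynomial encoding size, this is less than $K\Delta$, which proves (a).

If the relays are feasible, exactly those with $\nu\ge\mu$ are on. The last equation then telescopes to $\mathbf x_W=\Phi_\mu$, which gives (b). □

### 4.3 Every ordering is superpolynomial

In the first substitution, give each group an identity core of $4R+2$ indices and no load. Every cell will then have the sign of its group.

Suppose that group $a$ is driven and that $k$ cells of group $a-1$ are occupied. Group $a-2$ is idle. So, in the problem produced by the first substitution, the sum $Y_{a-1}$ over group $a-1$ satisfies $1+Y_{a-1}+\varepsilon_1^4Y_{a-1}/k=0$. That is,

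$$Y_{a-1}=\theta_k:=-\frac{k}{k+\varepsilon_1^4}.$$

In the second substitution, give each cell of group $a$ a single hub and the load of Lemma 4.2, with $t=Y_{a-1}$. In a driven group all hubs are positive, and a cell whose hub is on obeys Lemma 4.2 whenever $k\le2R+1$. In particular, when $k=1$, a cell of a driven group is feasible exactly when it is full.

Fix any ordering, and consider the minimal index run from the full basis. Let $Q$ be the cell whose last index comes earliest, and let $a$ be its group. Call an index *late* if it comes after all indices of $Q$. Every other cell contains a late index.

**Lemma 4.3.** *At some moment group $a+1$ is idle, and at least $2R+1$ cells of group $a-1$ contain a late index that is on.*

*Proof.* Let $\lambda_c$ be the last index of group $c$. A *$c$-moment* is a moment at which group $c-1$ is idle and $\lambda_c$ is on. We make two observations.

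(i) *If $\lambda_c$ comes after $\lambda_{c-1}$, there is a $c$-moment at which all indices after $\lambda_{c-1}$ are on.*

Take the moment just before the first pivot on an index after $\lambda_{c-1}$. Group $c$ is occupied, so group $c-1$ is negative. It is also feasible, hence idle.

(ii) *After a $c$-moment, when group $c$ first becomes idle, every cell of group $c+1$ that lies entirely before $\lambda_c$ is full.*

Until then, group $c-1$ stays idle, group $c$ is negative, and group $c+1$ is driven. The index $\lambda_c$ is pivoted in this period, and just before this pivot all earlier indices are feasible. So only one cell of group $c$ is occupied, and the cells in question are full. The value $k=1$ persists until group $c$ is idle, so they stay full.

These observations give a $c$-moment for every $c$. For the group with the latest $\lambda_c$, use (i). Then pass from $c$ to $c+1$, using (i) if $\lambda_{c+1}$ comes after $\lambda_c$, and (ii) otherwise.

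Put $b=a-1$, so that $b-1=a+1$. If at least half the cells of group $b$ contain an index after $\lambda_{b-1}$, apply (i) with $c=b$; such indices are late. Otherwise at least half of them lie entirely before $\lambda_{b-1}$. Then (ii) with $c=b-1$ gives a moment at which they are full and group $b-1$ is idle. □

**Theorem 4.4.** *For every $L\ge2$ there is a positive definite LCP of order $N=O(L^9\log^5L)$ and polynomial encoding size on which the minimal index rule, started from $\mathbf u=\mathbf 0$, makes at least $2^L-1$ pivots for every ordering of the complementary pairs. For large $L$ this exceeds $2^{N^{1/10}}$.*

*Proof.* The problem just constructed has order

$$N=3(4R+2)\big(1+n+(R+1)(n+1)\big)=O(L^9\log^5L).$$

Start at the moment given by Lemma 4.3, and let $k$ count the occupied cells of group $a-1$. While $k\ge1$, group $a+1$ stays idle, group $a-1$ is negative and group $a$ is driven. During this time $k$ does not increase.

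Just before the next pivot on a late index, $k\ge2R+1$. Just before any late pivot, all indices that are not late are feasible. Every occupied cell of group $a-1$ then has a late on index, since it has an infeasible on index. Hence, from just before one late pivot to just before the next, $k$ drops by at most one. Moreover, there is a next late pivot whenever $k\ge2$. So for each $\mu\in\{1,\dots,R\}$ there are consecutive late pivots with $k=2\mu+1$ just before the first and $k=2\mu$ just before the second.

The cell $Q$ is feasible at both of these moments. At the first, its hub is on, its relays are feasible and its copy of $W$ is idle, by Lemma 4.2. Nothing in $Q$ moves until $k$ drops to $2\mu$. After the drop, the hub and the relays remain feasible, and the signs on $W$ are those of $(I+B_\mu,\mathbf q_\mu)$.

Each pivot in this copy of $W$ is on its first infeasible index, and the copy is feasible at the second moment. The algorithm thus performs the complete minimal index run of problem $\mu$ from the empty basis, in the ordering induced on this copy.

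This happens for every $\mu$, with the same induced ordering. By Lemma 4.1, one of these runs has at least $2^L-1$ pivots. □

## 5 Summary

For positive definite matrices, no use of the freedom in the LIFO, MOSV or minimal index rule guarantees a polynomial number of pivots. The lower bound is exponential for the first two rules, by explicit constructions. For the third it is $2^{N^{1/10}}$, and the construction uses a probabilistic choice of relabellings.

A run on a direct sum restricts to a run on each summand. Hence a single family of positive definite problems is superpolynomial for all three rules and all their choices. Each of our problems can nevertheless be solved by $N$ diagonal pivots on infeasible indices, so the length of the runs is caused by the anti-cycling rules themselves.

Proposition 2.1 shows that the matrices cannot be taken symmetric when the algorithm starts from the trivial basis. Our results do not cover the bisymmetric problems of [1] or linear programming, and the question remains open for these classes. We also do not know whether the bound for the minimal index rule can be raised to $2^{\Omega(N)}$.
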